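\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ld}{\mathtt{l}}
\newcommand{\rd}{\mathtt{r}}
\newcommand{\cn}{\mathtt{c}}
\newcommand{\s}{\mathtt{s}}
\newcommand{\Rho}{\mathrm{P}}
\allowdisplaybreaks

\begin{document}

\title{From Ensemble Averages to Individual Graphs in Non-Adaptive Group Testing with Sparse Pooling Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error enumerators of non-adaptive group testing are analyzed for individual sparse pooling graphs, under combinatorial orthogonal matching pursuit and definite defective detection. These enumerators were previously known on average over a graph ensemble. For regular ensembles, the ratio between the enumerator of a random graph and the ensemble average is shown to converge to an explicit positive random variable governed by the short cycles. For every other ensemble with node degrees at least two, the growth rate for a typical graph is determined, and the ensemble average is shown to be exponentially too large outside a null set of parameters. The results hold in a range of linear width around the typical number of errors and, at low prevalence, for every smaller positive error fraction. An example shows that the first result cannot extend to the entire range.
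\end{abstract}

\section{Introduction}

Group testing \cite{dorfman} identifies the defective members of a population by testing pools of items. Two basic non-adaptive detectors are combinatorial orthogonal matching pursuit (COMP), whose only errors are false alarms (FAs), and definite defective (DD) detection, whose only errors are misdetections (MDs) \cite{ajs}. Their mean error rates on sparse pooling graphs were studied, e.g., in \cite{mt,tts}. A finer description is given by the enumerator $A_{i,j}(G)$, the number of patterns with $i$ defectives that cause $j$ errors on the graph $G$. Following the ensemble approach of \cite{wadayama}, Ben Yacoub, Liva, Paolini, and Chiani \cite{source} computed its exact average $\bar A_{i,j}$ over regular and irregular ensembles. They also observed by simulation that the error rates of sampled regular graphs lie close to the average. A testing scheme, however, uses one graph, and the average of an exponentially large count may be dominated by rare graphs.

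In this paper, we strengthen the results of \cite{source} to statements about individual graphs with a large number $n$ of items. We treat both detectors, and $(i/n,j/n)$ ranges over an open region that contains the typical error fraction at every prevalence. For regular ensembles, $A_{i,j}(G)/\bar A_{i,j}$ converges to an explicit positive limit, and a deterministic bound on this ratio holds for every graph with few short cycles (Theorem~\ref{thm:reg}). For all other ensembles the ratio is exponentially small at almost every point of the region, and we give the growth rate that replaces the average one (Theorem~\ref{thm:irr}). We also find the limit law of the FA and MD probabilities of regular graphs. Their fluctuations are $O(1/n)$, whereas the martingale argument of \cite{ru} gives $O(1/\sqrt n)$.

For weight enumerators of low-density parity-check codes, a similar contrast between regular and irregular ensembles was predicted by statistical physics methods in \cite{dmu}, and second moment bounds for the regular case appear in \cite{rathi}. Our limit has the form known from small subgraph conditioning \cite{janson}. We reach it through a cluster expansion \cite{dobrushin,bckl}, as was done for the random cluster model in \cite{hjp}; see \cite{mv} for such expansions in coding. Coefficients are extracted by a local limit argument in the manner of \cite{dt,jpss}.

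\section{Preliminaries}

\subsection{Main Definitions}
We adopt the noiseless model of \cite{source}, with $n$ items and $m$ tests. A \emph{pattern} is a set $S$ of defective items. Under prevalence $\delta$, the items are defective independently with probability $\delta$, and $\E_\delta$ is the corresponding expectation.

\smallskip
\textit{Notation}: The positive constants $c,C$ may change from line to line. They never depend on $n$ or on the graph. An event holds with high probability (w.h.p.) if its probability tends to one, and $Y_n=O_P(a_n)$ means that $Y_n/a_n$ is bounded in probability.

\smallskip
\textit{Pooling Graphs}: Items are the left nodes and tests the right nodes of a bipartite graph. The node-oriented degree distributions $\Lambda$ and $\Rho$ are fixed, with all degrees between $2$ and $\Delta$, and $n\to\infty$ along admissible values. As in the enumerations of \cite{source}, a random graph is a uniform matching of left and right sockets, so parallel edges may occur. The ensemble is \emph{regular} if all items have the same degree $\ld$ and all tests the same degree $\rd$. Auxiliary graphs may be infinite and have degrees between $1$ and $\Delta$. The \emph{$R$-ball} of a node is the rooted subgraph induced by the nodes within distance $R$ of it. A \emph{switch} exchanges the right ends of two edges, and $N_k(G)$ is the number of cycles of length $2k$.

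Let $\lambda=\Lambda'/\Lambda'(1)$ and $\rho=\Rho'/\Rho'(1)$. Let $T$ be the random tree whose root item $o$ has degree distribution $\Lambda$, and whose other items and tests have offspring generating functions $\lambda$ and $\rho$. We use three standard facts \cite{ru,wormald,db}.

\begin{itemize}
\item[F1.] The $R$-ball of a random item can be coupled to that of $o$ with failure probability at most $C\Delta^{2R}/n$. For fixed $R$, the neighborhoods of finitely many random items or edges are asymptotically disjoint and independent.
\item[F2.] A function of the graph that changes by $O(1)$ under a switch has variance $O(n)$.
\item[F3.] In a regular ensemble, any finite set of the $N_k$ converges jointly to independent Poisson variables $\Pi_k$ with means $\mu_k=[(\ld-1)(\rd-1)]^k/(2k)$. For fixed $R$, w.h.p.\ no $R$-ball contains two cycles.
\end{itemize}

\smallskip
\textit{COMP and DD Detection}: An item is definitely non-defective (DND) if it takes part in a negative test, and a possible defective (PD) otherwise. COMP outputs the PD items. DD outputs $v$ if some positive test has exactly one edge leading to a PD item and that item is $v$. We fix either detector. Let $e_v(S)$ indicate an error at $v$, and let $J(S)=\sum_v e_v(S)$. The value $e_v$ is determined by the $4$-ball of $v$ and the defectives in it, and it is zero if that ball contains no defective.

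\smallskip
\textit{Enumerators}: Let $A_{i,j}(G)$ be the number of patterns with $|S|=i$ and $J(S)=j$. Its average $\bar A_{i,j}$ is the quantity computed in \cite[Lemmas 1--4]{source}. We write
\[
Z_G(x,t)=\sum_{i,j}A_{i,j}(G)x^it^j,\qquad \theta=(\ln x,\ln t).
\]
Functions of $(x,t)$ are also viewed as functions of $\theta$, and their gradients and Hessians are taken in $\theta$. With $q=1-\delta$ and $p=1-\rho(q)$, the probability of an error at the root of $T$ is
\[
\beta_0(\delta)=
\begin{cases}
q\,\Lambda(p)&\text{(COMP)}\\
\delta\,\Lambda\big(1-\rho(q-q\lambda(p))\big)&\text{(DD)}.
\end{cases}
\]
We call $\{(\delta,\beta_0(\delta)):0<\delta<1\}$ the \emph{typical curve}.

\section{Single Graph Analysis}

In this section, we express $\ln Z_G$ as a sum of almost local terms. The expression is then used to estimate the enumerator of a given graph. Put $D=\Delta^9$ and $\varepsilon=D^{-13}/64$, and define the open subsets of $\mathbb C^2$
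\begin{align*}
\Omega_1&=\Big\{\operatorname{Re}x>0,\ \tfrac{1+|x|}{|1+x|}<2^{1/D},\ |t-1|<\varepsilon\Big\}\\
\Omega_2&=\big\{|x|<\varepsilon,\ |t|<2^{1/D}\big\}.
\end{align*}
The points of $\Omega_1\cup\Omega_2$ with real $x,t>0$ form a connected open subset $\mathcal W$ of the plane.

\begin{lemma}[Local expansion]\label{lem:local}
On each of $\Omega_1$ and $\Omega_2$ there are holomorphic functions $\psi(G,v)$, defined for every graph $G$ and item $v$, with the following properties. They are real at real points and locally bounded uniformly in $(G,v)$. For finite $G$,
\[
Z_G=e^{K_G},\qquad K_G=\sum_v\psi(G,v).
\]
If $(G,v)$ and $(G',v')$ have isomorphic $R$-balls, then
\begin{equation}\label{eq:local}
|\psi(G,v)-\psi(G',v')|\le4\Delta^{-9R}.
\end{equation}
\end{lemma}
\begin{proof}
Call two items \emph{close} if their distance is at most $8$. An item is close to at most $D$ items, itself included. In this proof, connectedness of a set of items refers to closeness. At most $D^{2s}$ connected sets of size $s$ contain a given item, as one sees by walking around a spanning tree.

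On $\Omega_1$, let $b=1+x$, $\delta=x/(1+x)$, and
\[
w(S)=(t-1)^{|S|}\,\E_\delta\prod_{v\in S}e_v,
\]
where the expectation is read as a polynomial in $\delta$. It involves at most $D|S|$ items, so its modulus is at most $(|\delta|+|1-\delta|)^{D|S|}\le2^{|S|}$. On $\Omega_2$, let $b=1$ and $w(S)=x^{|S|}t^{J(S)}$, and note that $J(S)\le D|S|$. In both cases,
\[
Z_G=b^n\sum_Sw(S),\qquad |w(S)|\le(2\varepsilon)^{|S|}.
\]
Moreover, $w(S)$ factorizes over the components of $S$ and is determined by the union of the $8$-balls of its members.

For a finite set $U$, let $\Xi_U(z)=\sum_{S\subseteq U}z^{|S|}w(S)$. We claim that for $|z|\le z_0=4D^{10}$ we have $\Xi_U\ne0$ and
\begin{equation}\label{eq:ratio}
\big|\Xi_U/\Xi_{U\setminus\{v\}}-1\big|\le1/(2D),\qquad v\in U.
\end{equation}
Splitting off the component of $v$ gives
\[
\Xi_U=\Xi_{U\setminus\{v\}}+\sum_Sz^{|S|}w(S)\,\Xi_{U\setminus S^+},
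\]
where $S\subseteq U$ is connected and contains $v$, and $S^+$ is the set of items close to $S$. By induction on $|U|$,
\[
|\Xi_{U\setminus S^+}/\Xi_{U\setminus\{v\}}|\le(1-1/(2D))^{-D|S|}\le2^{|S|}.
\]
The left side of \eqref{eq:ratio} is thus at most $\sum_{s\ge1}(4D^2\varepsilon z_0)^s=\sum_{s\ge1}(4D)^{-s}$, which proves the claim.

Hence the branch of $\ln\Xi_U$ that vanishes at $z=0$ satisfies $|\ln\Xi_U|\le|U|$. Define
\[
\varphi_S(z)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\ln\Xi_U(z),
\]
so that $|\varphi_S|\le4^{|S|}$. By factorization, $\varphi_S=0$ if $S$ is disconnected. If each item is given its own variable $z_v$, the alternating sum vanishes as soon as $z_v=0$ for one $v\in S$. Therefore $\varphi_S$ has a zero of order at least $|S|$ at the origin, and the Schwarz lemma yields $|\varphi_S(1)|\le D^{-10|S|}$. Set
\begin{equation}\label{eq:psi}
\psi(G,v)=\ln b+\sum_{S\ni v}\varphi_S(1)/|S|.
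\end{equation}
M\"obius inversion gives $Z_G=e^{K_G}$. The terms with $|S|=s$ have total modulus at most $D^{-8s}$ and are determined by the $8s$-ball of $v$. Summing over $s>R/8$ gives \eqref{eq:local}.
\end{proof}

At most $4\Delta^s$ items lie at distance $s$ from the ends of two given edges. By \eqref{eq:local}, a switch therefore changes $K_G$ by $O(1)$. Cauchy's estimates extend bounds on complex neighborhoods to derivatives, and we use this throughout.

We call a graph of the ensemble \emph{good} if the $12$-ball of at least half of its items is a tree. By F1, a random graph is good w.h.p.

\begin{lemma}[Coefficient extraction]\label{lem:llt}
Uniformly over good graphs and over compact subsets of $\mathcal W$, the eigenvalues of $\nabla^2K_G$ are at least $cn$, and if $\nabla K_G(\theta)=(i,j)\in\mathbb Z^2$ then
\[
A_{i,j}(G)=(1+o(1))\frac{\exp\{K_G(\theta)-\theta\cdot(i,j)\}}{2\pi\sqrt{\det\nabla^2K_G(\theta)}}.
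\]
\end{lemma}
\begin{proof}
Let $v$ be an item whose $12$-ball is a tree. We first show that patterns within distance $4$ of $v$ realize the values $(0,0)$, $(1,0)$, and $(a,1)$ of $(|S|,J)$, for some $a\le D$. The first two come from $\emptyset$ and $\{v\}$. For the third, select one item $u\ne v$ in each test of $v$.
\begin{itemize}
\item For COMP, let the items $u$ be the defectives.
\item For DD, select also one item $y\ne u$ in each further test of each $u$, and let $v$ and the items $y$ be the defectives.
\end{itemize}
In each nonempty pattern, $v$, the selected items, and the positive tests form a subtree. Any other item lies in at most one positive test, so it is DND. Thus $\{v\}$ causes no error, and in the COMP pattern $v$ is the only FA. In the DD pattern, each test of $v$ contains a PD item $u$, while each $y$ is the only PD item in one of its tests. Hence $v$ is the only MD.

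Now draw $S$ with probability $x^{|S|}t^{J(S)}/Z_G$, and let $\chi(\phi)$ be the characteristic function of $(|S|,J)$, with $\phi\in[-\pi,\pi]^2$. Choose at least $cn$ items as above at mutual distance more than $24$. The \emph{core} of such an item consists of the items within distance $4$, and its \emph{shell} of the other items within distance $12$.

Given the states outside all cores, the cores contribute independent summands to $(|S|,J)$. If a shell has no defective, its core contributes each of the three values above with probability at least $c$. The squared modulus of the characteristic function of this summand is then at most
\[
1-c\,[2-\cos\phi_1-\cos(a\phi_1+\phi_2)]\le1-c'|\phi|^2.
\]
Changing one state changes $J$ by at most $D$. Each shell is therefore free of defectives with conditional probability at least $c$, whatever the states outside it. It follows that
\begin{equation}\label{eq:cf}
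|\chi(\phi)|\le e^{-cn|\phi|^2}.
\end{equation}
Letting $\phi\to0$ gives the bound on the covariance matrix $\nabla^2K_G$.

Finally, apply Fourier inversion to the probability $A_{i,j}(G)x^it^j/Z_G$. By \eqref{eq:cf}, the range $|\phi|>n^{-2/5}$ contributes $o(1/n)$. In the remaining range, $\ln\chi(\phi)=K_G(\theta+\imath\phi)-K_G(\theta)$, where $\imath^2=-1$. The third derivatives of $K_G$ are $O(n)$, so this equals
\[
\imath\,\phi\cdot(i,j)-\tfrac12\phi^{\mathsf T}\nabla^2K_G(\theta)\,\phi+O(n^{-1/5}).
\]
The Gaussian integral completes the proof.
\end{proof}

Define $\psi=\E\,\psi(T,o)$, which \eqref{eq:psi} gives as a geometrically convergent series.

\begin{lemma}[Limit and range of validity]\label{lem:range}
On compact subsets of $\Omega_1$ or $\Omega_2$ we have $\sup|K_G-n\psi|=O_P(\sqrt n)$. On $\mathcal W$, the function $\psi$ is real analytic with positive definite Hessian, and $\nabla\psi$ is a diffeomorphism onto an open set $\mathcal U$. The set $\mathcal U$ contains the typical curve. For some $\alpha_0>0$, it also contains all $(\alpha,\beta)$ with $0<\alpha<\alpha_0$ and $0<\beta\le\beta_0(\alpha)$.
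\end{lemma}
\begin{proof}
Applying F1 to the terms of \eqref{eq:psi} with $|S|=s$ and summing over $s$ gives $\E K_G=n\psi+O(1)$. Then F2 gives $\E|K_G-n\psi|^2=O(n)$, and Cauchy's integral formula yields the bound on the supremum. In particular, the two definitions of $\psi$ agree at common points of $\mathcal W$, and the Hessian bound of Lemma~\ref{lem:llt} passes to the limit.

The function $\ln Z_G$ is convex in $\theta$ on all of $\mathbb R^2$. For fixed distinct points $\theta,\theta'$ of $\mathcal W$ and good $G$, Lemma~\ref{lem:llt}, applied near $\theta$, gives
\[
(\nabla K_G(\theta')-\nabla K_G(\theta))\cdot(\theta'-\theta)\ge cn.
\]
Thus $\nabla\psi$ is injective, and the inverse function theorem applies. At $t=1$ we have $\nabla K_G=(n\delta,\E_\delta J)$ with $\delta=x/(1+x)$, so $\nabla\psi=(\delta,\beta_0(\delta))$.

A single defective with a tree neighborhood causes no error. On $\Omega_2$ this gives $x\,\partial_x\psi=x+O(x^2)$, uniformly for $t\in[0,1]$. For small $\alpha$, the equation $x\,\partial_x\psi=\alpha$ therefore has a solution $x(t)<\varepsilon/2$ for all $t\in(0,1]$, which is unique and continuous by strict convexity. Along this path, $t\,\partial_t\psi$ tends to $0$ as $t\to0$ and equals $\beta_0(\alpha)$ at $t=1$. It takes all values in between.
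\end{proof}

For $(\alpha,\beta)=\nabla\psi(\theta)$, define the growth rate
\[
\Gamma(\alpha,\beta)=\psi(\theta)-\theta\cdot(\alpha,\beta).
\]
From now on, we fix $(\alpha,\beta)=\nabla\psi(\theta^*)\in\mathcal U$ and integers $i,j$ with $(i/n,j/n)\to(\alpha,\beta)$. We define $\theta_n$ by $\nabla\psi(\theta_n)=(i/n,j/n)$ and put
\[
A^*_{i,j}=\frac{e^{n\Gamma(i/n,j/n)}}{2\pi n\sqrt{\det\nabla^2\psi(\theta^*)}}.
\]
Let $d(G)$ be the supremum of $|K_G-n\psi|$ over a fixed compact complex neighborhood of $\theta^*$ contained in $\Omega_1$ or in $\Omega_2$.

\begin{lemma}[Enumerator of a given graph]\label{lem:single}
For a sufficiently small $c$, uniformly over good graphs with $d(G)\le cn$,
\[
\ln\frac{A_{i,j}(G)}{A^*_{i,j}}=(K_G-n\psi)(\theta_n)+O\Big(\frac{d(G)^2}{n}\Big)+o(1).
\]
\end{lemma}
\begin{proof}
Write $d=d(G)$. The function $K_G(\theta)-\theta\cdot(i,j)$ has gradient $O(d)$ at $\theta_n$, and its Hessian has eigenvalues of order $n$ on a fixed neighborhood. If $d/n$ is small, it has a critical point within $O(d/n)$ of $\theta_n$, where its value is smaller by $O(d^2/n)$. At that point, $n^{-1}\nabla^2K_G=\nabla^2\psi(\theta^*)+O(d/n)+o(1)$. The claim follows from Lemma~\ref{lem:llt} and $d\le1+d^2$.
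\end{proof}

\section{Regular Ensemble Analysis}

In this section, we compare the enumerator of a regular graph with the ensemble average. Here $T$ is deterministic and $\psi=\psi(T,o)$. The short cycles are measured by
\[
L(G)=\sum_{k\ge1}\Delta^{-7k}N_k(G).
\]

\begin{lemma}[Exponential moments of the cycle count]\label{lem:cyc}
For every $s>0$, $\sup_n\E\,e^{sL(G)}<\infty$.
\end{lemma}
\begin{proof}
Let $E$ be the number of edges. Since $N_k\le E\Delta^{2k}$, the cycles with $2k>E/4$ contribute $O(1)$ to $L$. Let $G'$ consist of the edges at $\lceil E/2\rceil$ uniformly chosen left sockets. A cycle with $2k\le E/4$ lies in $G'$ with probability at least $4^{-2k}\ge\Delta^{-4k}$. By Jensen's inequality, it suffices to bound $\E e^{sL'}$ for $L'=\sum_k\Delta^{-3k}N_k(G')$.

Reveal the edges of $G'$ one at a time. At each step, at most $\Delta^{2k-1}$ paths of length $2k-1$ start from the current item. At least $E/2$ right sockets are free, so each path is closed into a cycle with probability at most $2\Delta/E$. The increment of $L'$ is thus at most $1$ and has conditional mean at most $2/E$. Hence $\E e^{sL'}\le(1+2e^s/E)^E\le\exp(2e^s)$.
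\end{proof}

Let $U_k$ be the connected $(\ld,\rd)$-regular graph whose only cycle has length $2k$. Define
\[
w_k=\sum_{v\in U_k}\big[\psi(U_k,v)-\psi\big],\qquad\gamma_k=e^{w_k(\theta^*)}.
\]
The next proof shows that the series converges absolutely.

\begin{theorem}[Enumerator for regular ensembles]\label{thm:reg}
Consider COMP or DD detection on a regular ensemble, and let $(i/n,j/n)\to(\alpha,\beta)\in\mathcal U$. Then
\begin{equation}\label{eq:avg}
\bar A_{i,j}=(1+o(1))\,A^*_{i,j}\exp\sum_{k\ge1}\mu_k(\gamma_k-1).
\end{equation}
For a random graph,
\begin{equation}\label{eq:W}
\frac{A_{i,j}(G)}{\bar A_{i,j}}\longrightarrow W=\prod_{k\ge1}\gamma_k^{\Pi_k}e^{-\mu_k(\gamma_k-1)}
\end{equation}
in distribution and with all positive moments, and $0<W<\infty$ almost surely. Moreover, for large $n$, every graph of the ensemble with $L(G)\le cn$ satisfies
\begin{equation}\label{eq:det}
\big|\ln A_{i,j}(G)-\ln\bar A_{i,j}\big|\le C\,(1+L(G)).
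\end{equation}
\end{theorem}
\begin{proof}
Let $R_v$ be the least $R$ for which the $R$-ball of $v$ is not a tree. That ball contains a cycle of length at most $2R_v$, and a given cycle lies in at most $\Delta^{R+1}$ balls of radius $R$. Hence
\begin{equation}\label{eq:count}
|\{v:R_v=R\}|\le\Delta^{R+1}\sum_{k\le R}N_k\le\Delta^{8R+1}L(G).
\end{equation}
By regularity, a ball that is a tree is isomorphic to the corresponding ball of $T$. So \eqref{eq:local} and \eqref{eq:count} give, for $R\ge0$,
\begin{equation}\label{eq:tail}
\sum_{v:R_v>R}|\psi(G,v)-\psi|\le C\Delta^{-R}L(G).
\end{equation}
This bound also applies to $U_k$, where $L=\Delta^{-7k}$ and $R_v\ge k$ for all $v$. Thus $|w_k|\le C\Delta^{-8k}$. Since $\mu_k\le\Delta^{2k}$, the sum $\sum_k|w_k|\Pi_k$ has finite mean, and $0<W<\infty$ almost surely.

We next show that, uniformly near $\theta^*$,
\begin{equation}\label{eq:cycles}
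K_G-n\psi-\sum_kw_kN_k\to0\quad\text{in probability}.
\end{equation}
Fix $R<R'$ and take one copy of $U_k$ for each $2k$-cycle of $G$. By \eqref{eq:tail}, the items with $R_v>R$, in $G$ and in these copies, contribute at most $C\Delta^{-R}L(G)$ to \eqref{eq:cycles}. By F3, w.h.p.\ the remaining items of $G$ correspond one-to-one to the remaining items of the copies, with isomorphic $R'$-balls. By \eqref{eq:local} and \eqref{eq:count}, they contribute at most $C\Delta^{8R-9R'}L(G)$. As $L(G)=O_P(1)$ and $R$ is arbitrary, \eqref{eq:cycles} follows.

By \eqref{eq:tail} we have $d(G)\le CL(G)$, and by \eqref{eq:count} a graph with $L(G)\le cn$ is good. Lemma~\ref{lem:single} then gives
\begin{equation}\label{eq:star}
|\ln(A_{i,j}(G)/A^*_{i,j})|\le CL(G)+o(1)
\end{equation}
for all such graphs. Combining the same lemma with \eqref{eq:cycles}, F3, and the bound $\sum_{k>R}|w_k|N_k\le C\Delta^{-R}L(G)$, we obtain
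\begin{equation}\label{eq:lim}
A_{i,j}(G)/A^*_{i,j}\to\prod_k\gamma_k^{\Pi_k}\quad\text{in distribution}.
\end{equation}

If $L(G)>cn$, the bound $A_{i,j}(G)\le Z_Gx^{-i}t^{-j}$ at $\theta_n$ gives $A_{i,j}(G)/A^*_{i,j}\le Cne^{CL(G)}$, and $n<L(G)/c$. Together with \eqref{eq:star}, this shows that $A_{i,j}(G)/A^*_{i,j}\le Ce^{CL(G)}$ for every graph. By Lemma~\ref{lem:cyc}, all positive moments converge in \eqref{eq:lim}. The first moment gives \eqref{eq:avg}. Then \eqref{eq:lim} gives \eqref{eq:W}, and \eqref{eq:star} gives \eqref{eq:det}.
\end{proof}

The convergence in \eqref{eq:lim} is joint with that of the $N_k$. Hence, for the subensemble with no cycle shorter than a fixed length $2g$, both \eqref{eq:avg} and \eqref{eq:W} hold with $k$ restricted to $k\ge g$. The case $g=2$ is that of simple graphs. Also, any sequence of regular graphs with girth at least $\frac12\log_\Delta n$ has $L(G)\to0$, so $A_{i,j}(G)/A^*_{i,j}\to1$ by \eqref{eq:star}.

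\subsection{Evaluation of the Constants}
We use the edge types of \cite{source}, and give type $0$ to the edges of negative tests. Under COMP, any other edge has type $1$, $2$, or $3$ according to whether its item is defective, an FA, or DND. The weighted type sequences allowed at an item and at a test of degree $d$ are enumerated by
\begin{align*}
f_d&=x\s_1^d+t\s_2^d+(\s_0+\s_3)^d-\s_3^d\\
g_d&=\s_0^d+(\s_1+\s_2+\s_3)^d-(\s_2+\s_3)^d.
\end{align*}
Under DD, if a positive test has exactly one edge to a PD item, that edge has type $6$ and its other edges have type $3$. In the other positive tests, types $1$, $5$, $4$, and $2$ mark missed defectives, detected defectives, non-defective PD items, and DND items. Then
\begin{align*}
f_d={}&x[(\s_5+\s_6)^d-\s_5^d]+xt\s_1^d+\s_4^d\\
&+(\s_0+\s_2+\s_3)^d-(\s_2+\s_3)^d\\
g_d={}&\s_0^d+(\s_1+\s_2+\s_4+\s_5)^d-(\s_2+\s_4)^d\\
&-d(\s_1+\s_5)\s_2^{d-1}+d\s_6\s_3^{d-1}.
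\end{align*}
The edge labelings allowed at all nodes correspond one-to-one to the patterns. In the next lemma, derivatives are taken in the variables $\s$.

\begin{lemma}[Recursion for the constants]
Let $(x,t)\in\mathcal W$, $a_0=\nabla f_1$, $b_R=\nabla g_\rd(a_R)/\rd$, and $a_{R+1}=\nabla f_\ld(b_R)/\ld$. Let $\sigma_R$ be the spectral radius of
\[
M_R=\frac{\nabla^2f_\ld(b_R)\,\nabla^2g_\rd(a_R)}{\ld(\ld-1)\,\rd(\rd-1)}.
\]
Then $e^{w_k}=\lim_{R\to\infty}\operatorname{tr}(M_R^k)/\sigma_R^k$ and
\[
\psi=\lim_{R\to\infty}\Big[\ln f_\ld(b_R)-\frac{\ld(\rd-1)}{\rd}\ln g_\rd(a_R)\Big].
\]
\end{lemma}
\begin{proof}
Consider the regular tree of depth $2R$ that hangs from an item with one dangling edge. The vector $a_R$ lists its total weights by the type of that edge. The vector $b_R$ does the same for a test carrying $\rd-1$ such trees. Thus $f_\ld(b_R)$ is the generating function of a tree made of one central item, its tests, and $\ld(\rd-1)$ hanging trees. Likewise, $g_\rd(a_R)$ is that of one test with $\rd$ hanging trees.

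An item at depth $s$ of a hanging tree has the same $(s+R)$-ball in both graphs. By \eqref{eq:local}, the contributions of the hanging trees cancel in the formula for $\psi$, up to $O(\Delta^{-9R})$. The contribution of the central item tends to $\psi$.

Similarly, $\operatorname{tr}(M_R^k)$ is the generating function of a $2k$-cycle completed with the trees counted by $a_R$ and $b_R$. Unroll this cycle into a periodic two-way infinite path, and let $Q_R$ be the sum of $\psi(\cdot,v)$ over one period of the resulting tree. An item at distance $s$ from the cycle keeps its $(s+k-1)$-ball. So $\ln\operatorname{tr}(M_R^k)-kQ_R$ is a sum over items in which such an item contributes $O(\Delta^{-9(s+k)})$, uniformly in $R$. Letting $k\to\infty$ shows that $Q_R=\ln\sigma_R$. Letting $R\to\infty$ gives $w_k$ by dominated convergence.
\end{proof}

\subsection{False Alarm and Misdetection Probabilities}
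Let $P(G)$ be the FA probability $\E_\delta J/(nq)$ under COMP, or the MD probability $\E_\delta J/(n\delta)$ under DD. Let $P_\infty$ be its value on $T$, namely $\beta_0(\delta)/q$ or $\beta_0(\delta)/\delta$. Let $c_k$ be the sum, over the items of $U_k$, of the excess of the item's FA or MD probability over $P_\infty$.

\begin{corollary}[Fluctuations of the error probability]\label{cor}
For a regular ensemble and any $\delta\in(0,1)$,
\[
n\,(P(G)-P_\infty)\to\sum_{k=1}^4c_k\Pi_k
\]
in distribution and with all moments. Under COMP, $c_3=c_4=0$ and, with $p=1-q^{\rd-1}$,
\begin{align*}
c_1&=p^{\ld-2}(1-q^{\rd-2})-p^\ld-(\rd-2)\,\delta q^{\rd-2}p^{\ld-1}\\
c_2&=2\delta q^{2\rd-3}p^{\ld-2}.
\end{align*}
\end{corollary}
\begin{proof}
The excess at $v$ vanishes if $R_v>4$, and under COMP if $R_v>2$. By F3, $n(P(G)-P_\infty)=\sum_{k\le4}c_kN_k$ w.h.p. By \eqref{eq:count}, the left side is always $O(L(G))$, so Lemma~\ref{lem:cyc} gives the moments.

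Under COMP, a double edge changes the FA probability of its item from $p^\ld$ to $p^{\ld-2}(1-q^{\rd-2})$, and that of the other $\rd-2$ items of the test to $p^{\ld-1}(1-q^{\rd-2})$. Given that an item on a $4$-cycle is non-defective, both tests of the cycle are positive with probability $p^2+\delta q^{2\rd-3}$. This gives $c_1$ and $c_2$.
\end{proof}

\section{Irregular Ensemble Analysis}

In this section, the ensemble is not regular. We first find a switch that changes $K_G$ without creating short cycles. It is then used to show that rare graphs dominate the average.

A \emph{branch} is an infinite rooted tree with a dangling edge at the root, all of whose degrees occur in the ensemble. Let $H,H'$ be branches rooted at an item, and $B,B'$ branches rooted at a test. Let $F^+$ be the forest that joins $H$ to $B$ and $H'$ to $B'$. Let $F^-$ join $H$ to $B'$ and $H'$ to $B$. Define
\[
\Theta=\sum_v\big[\psi(F^+,v)-\psi(F^-,v)\big].
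\]
An item at depth $s$ contributes $O(\Delta^{-9s})$, so the sum converges.

Suppose that deleting two edges of a finite graph leaves, at their four ends, disjoint $R$-balls that agree with those of $H,H',B,B'$. Then the switch from the arrangement of $F^-$ to that of $F^+$ changes $K_G$ by
\begin{equation}\label{eq:gain}
\Theta+O(\Delta^{-4R}).
\end{equation}
Indeed, by \eqref{eq:local}, each of the $O(\Delta^{R/2})$ items of depth at most $R/2$ contributes the same as in $\Theta$, up to $O(\Delta^{-9R/2})$. The deeper items contribute $O(\sum_{s>R/2}\Delta^{-8s})$ to either sum.

\begin{lemma}[A switch with nonzero gain]\label{lem:switch}
The branches can be chosen so that the zero set of $\Theta$ in $\mathcal W$ has Lebesgue measure zero and, in a neighborhood of the line $t=1$, coincides with that line.
\end{lemma}
\begin{proof}
By \eqref{eq:gain}, $\Theta$ is the locally uniform limit of $K_{F^+}-K_{F^-}$ when the branches are cut at deeper and deeper layers of items. So $\Theta$ is a single real analytic function on $\mathcal W$, and it vanishes at $t=1$. Its first two derivatives in $\ln t$ at $t=1$ are the differences, between the cut forests, of the mean and of the variance of $J$ at prevalence $\delta=x/(1+x)$. Since $\mathcal W$ is connected, it suffices to show that the first of these derivatives that is not identically zero is nonzero for every $\delta\in(0,1)$.

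Let $v$ be the root of $H$. Choose nodes $y\in H$ and $y'\in B$, both at distance $h$ from $v$ in $F^+$. We take them on a side of the graph that has two different degrees, and give both the smallest degree of that side. Obtain $H'$ and $B'$ by raising the degrees of $y$ and $y'$, attaching new subtrees and changing nothing else.

Write $r_\cn$ for the degree of a test $\cn$, and $\sim$ for adjacency. On a tree, $\E_\delta e_u=q\prod_{\cn\sim u}(1-q^{r_\cn-1})$ under COMP. Under DD, $\E_\delta e_u$ equals
\[
\delta\prod_{\cn\sim u}\Big[1-\prod_{\substack{u'\sim\cn\\u'\ne u}}q\Big(1-\prod_{\substack{\cn'\sim u'\\\cn'\ne\cn}}(1-q^{r_{\cn'}-1})\Big)\Big].
\]
If the test degrees vary, take $h=1$ for COMP and $h=3$ for DD. If only the item degrees vary and the detector is DD, take $h=2$.

In these three cases, the error probabilities of the items of $B$ and $B'$ do not depend on whether $H$ or $H'$ is attached. Those of the non-root items of $H$ and $H'$ do not depend on whether $B$ or $B'$ is attached. All these terms cancel. For $u=v$, the changes at $y$ and $y'$ strictly alter two different factors of the outer product, and all factors are positive. The difference of the means is therefore a positive number times two nonzero differences.

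There remains COMP with a single test degree $\rd$. Take $h=2$. Now $\E_\delta e_u=qp^{d_u}$, where $d_u$ is the degree of $u$, so the difference of the means vanishes identically. The covariance of $e_u$ and $e_{u'}$ depends only on $d_u$, $d_{u'}$, and their distance, and it is zero beyond distance $4$. Hence all pairs cancel in the difference of the variances, except $\{y,y'\}$. The indicators $e_y$ and $e_{y'}$ are independent given the state of $v$, which yields
\[
\operatorname{Cov}(e_y,e_{y'})=\delta q\,\big(q^{\rd-1}p^{d_y-1}\big)\big(q^{\rd-1}p^{d_{y'}-1}\big).
\]
The difference of the variances is again a positive number times two nonzero differences.
\end{proof}

Let $\mathcal E$ be the image of this zero set under $\nabla\psi$. It is a relatively closed null subset of $\mathcal U$. Near the typical curve, it consists of that curve only.

\begin{theorem}[Enumerator for irregular ensembles]\label{thm:irr}
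Consider COMP or DD detection on an ensemble that is not regular, and let $(i/n,j/n)\to(\alpha,\beta)\in\mathcal U$. Then
\begin{equation}\label{eq:quenched}
\ln A_{i,j}(G)=n\Gamma(i/n,j/n)+O_P(\sqrt n).
\end{equation}
If $(\alpha,\beta)\notin\mathcal E$, then
\begin{equation}\label{eq:gap}
\liminf_{n\to\infty}\frac1n\ln\bar A_{i,j}>\Gamma(\alpha,\beta),
\end{equation}
and consequently $A_{i,j}(G)\le e^{-cn}\bar A_{i,j}$ w.h.p.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:range} and~\ref{lem:single} give \eqref{eq:quenched}. For \eqref{eq:gap}, we may assume $\Theta(\theta^*)>0$, after exchanging $B$ and $B'$ if necessary. Fix $R\ge4$ so large that \eqref{eq:gain} exceeds $\Theta(\theta^*)/2$ near $\theta^*$.

Independently of $G$, mark $\lfloor n/4\rfloor$ disjoint pairs of left sockets uniformly at random. Reveal the marks, the edges at all unmarked left sockets and, for each marked pair, the unordered set of its two right sockets. Given this information, $G$ is specified by one independent fair bit per pair.

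Call a pair \emph{active} if, in the revealed graph, the $R$-balls at its four sockets are disjoint, contain no other unmatched socket, and agree with those of $H,H',B,B'$. At most a quarter of the edges are marked, and each of the four balls has positive probability. By F1, a pair is active with probability tending to a positive constant, and any two pairs are asymptotically independent. Chebyshev's inequality shows that w.h.p.\ at least $cn$ pairs are active. The bit of an active pair selects the arrangement of $F^+$ or that of $F^-$.

Fix a small $\eta>0$. Obtain $G'$ from $G$ by switching each active pair in arrangement $F^-$ independently with probability $\eta$. Given the revealed information, the bits of $G'$ are independent, and each active one selects $F^+$ with probability $(1+\eta)/2$. The relative entropy of the law of $G'$ with respect to that of $G$ is therefore at most $\eta^2n$.

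W.h.p., the number of switches lies between $c\eta n$ and $\eta n$. Each switch raises $K_G(\theta_n)$ by at least $\Theta(\theta^*)/2$, whatever the other bits are. It changes $d(G)$, and the number of items whose $12$-ball is a tree, by $O(1)$. Thus, for small $\eta$, w.h.p.\ $G'$ is good and $d(G')\le C\eta n$. By Lemmas~\ref{lem:range} and~\ref{lem:single}, w.h.p.
\begin{equation}\label{eq:better}
\ln A_{i,j}(G')\ge n\big[\Gamma(\alpha,\beta)+c\eta-C\eta^2\big],
\end{equation}
with $c$ and $C$ independent of $\eta$.

Let $\mathcal G$ be the set of graphs that satisfy \eqref{eq:better}. The data processing inequality gives
\[
\Pr(G'\in\mathcal G)\,\ln\frac1{\Pr(G\in\mathcal G)}\le\eta^2n+\ln2,
\]
so $\Pr(G\in\mathcal G)\ge\frac14e^{-2\eta^2n}$ for large $n$. Averaging over $\mathcal G$ alone, we obtain
\[
\bar A_{i,j}\ge\tfrac14\exp\big\{n[\Gamma(\alpha,\beta)+c\eta-(C+2)\eta^2]\big\}.
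\]
A sufficiently small $\eta$ gives \eqref{eq:gap}.
\end{proof}

\section{Examples of Application}

We take COMP detection on the $(3,6)$-regular ensemble, whose degrees are those of the case study in \cite{source}. Here $\mu_1=5$ and $\mu_2=25$. At $\delta=0.1$, Corollary~\ref{cor} gives $P_\infty\approx0.0687$, $c_1\approx0.0281$, and $c_2\approx0.0317$. To leading order, the average FA probability exceeds $P_\infty$ by $0.934/n$, and the standard deviation across graphs is $0.171/n$. A graph of girth at least six attains $P_\infty$ exactly, so it lies asymptotically more than five standard deviations below the average.

The same ensemble shows that Theorem~\ref{thm:reg} needs a restriction on $(\alpha,\beta)$, even where $\bar A_{i,j}$ is exponentially large. We have $j=n-i$ exactly when all tests are positive, so
\[
\bar A_{i,n-i}=\binom ni\binom{3n}{3i}^{-1}\mathrm{coeff}\big[((1+y)^6-1)^{n/2},y^{3i}\big],
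\]
where $\mathrm{coeff}$ extracts the coefficient of the given monomial. Let $h_b$ be the binary entropy in nats. For $i/n\to\alpha\in(1/6,1)$, the standard estimate for coefficients of powers \cite{bm} gives the growth rate
\[
a(\alpha)=-2h_b(\alpha)+\frac12\inf_{y>0}\ln\frac{(1+y)^6-1}{y^{6\alpha}}.
\]
The infimum is concave and upper semicontinuous in $\alpha$. So $a$ is continuous on $[1/6,1)$ and locally Lipschitz in the interior. Moreover,
\[
a(\tfrac16)=\tfrac16\ln\frac6{1.2^{10}}<0,\qquad a(\tfrac12)\ge\tfrac12\ln\frac{62}{16}>0.
\]
Let $\alpha_1$ be the largest zero of $a$ below $1/2$.

Every superset of a pattern that makes all tests positive has the same property. Markov's inequality thus gives, for $i'>i$,
\[
\Pr\big(A_{i,n-i}(G)>0\big)\le\bar A_{i',n-i'}\Big/\binom{n-i}{i'-i}.
\]
For $(i'-i)/n\to\eta$, the right side has growth rate $a(\alpha+\eta)-(1-\alpha)h_b(\eta/(1-\alpha))$. At $\alpha=\alpha_1$ this is negative for a small $\eta$, because $h_b$ has infinite slope at zero. It stays negative for $\alpha$ slightly above $\alpha_1$. For such $\alpha$, the average $\bar A_{i,n-i}$ grows exponentially while $A_{i,n-i}(G)=0$ w.h.p.

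\section{Conclusions}

The COMP and DD enumerators of individual sparse pooling graphs were determined asymptotically in an open region around the typical curve. At low prevalence, the region includes every smaller positive error fraction. In this region, the ensemble average describes a random regular graph up to an explicit random factor of constant order. For all other ensembles, it is exponentially too large at almost every point. The region obtained here is narrow, and its constants were not optimized. The largest region on which \eqref{eq:W} holds remains to be determined.

\end{document}
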